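# Reaching Feasibility in Nonlinear Programming Without Knowing the Right Merit Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard methods for nonconvex constrained optimization are guaranteed to approach feasibility when a measure of constraint violation, fixed in advance, has no infeasible stationary point. It is shown that the measure need not be known. The problems considered have $m$ equality constraints. Their inequality constraints hold at the initial point, define a compact region, and satisfy the Mangasarian–Fromovitz condition there. A list-based algorithm meets the equality constraints to any prescribed accuracy whenever *some* Lipschitz function of their residuals has no infeasible stationary point.

Let $R$ bound the residuals, and fix $m$, the accuracy, the regularity constants and a lower bound on the slope of the unknown function. The algorithm then solves only convex subproblems and uses $O(R^m)$ evaluations, whatever the numbers of variables and inequality constraints. If the unknown function is a norm, a multiscale algorithm needs $O(R^{m-1})$ evaluations when $m\ge3$, and $O(R^{1+\eta})$ for every $\eta>0$ when $m=2$; its internal computations are not claimed to be efficient. Lower bounds for all randomized algorithms using local information show that, for $m\ge2$, neither of the exponents $m$ and $m-1$ can be lowered.

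## 1 Introduction

This paper deals with smooth, possibly nonconvex programs

$$\min_{x\in\mathcal R^n} f(x)\quad\text{s.t.}\quad c_j(x)=0,\ j=1,\dots,m,\qquad d_j(x)\ge0,\ j=1,\dots,m_{\rm i}. \tag{P}$$

A point of $\Omega:=\{x: d(x)\ge0\}$ is given. The question is under what conditions a method that uses only local information can be relied upon to satisfy the equality constraints as well.

Wächter and Biegler [2] showed that a large class of interior-point methods can stall at infeasible points of a simple problem. The known remedies force descent of a measure of infeasibility. The trust-region method of [3] uses the Euclidean norm. Tits, Wächter, Bakhtiari, Urban and Lawrence [1] use the one-sided $\ell_1$ penalty of Mayne and Polak [4], and their Assumption 3(ii) says that this penalty has no infeasible stationary point. Complexity analyses and recent methods likewise work with a prescribed measure, or require a constraint qualification at infeasible points; see, e.g., [5, 6, 7].

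The choice of measure matters. On one instance of the example of [2], the algorithm of [1] converges to an infeasible point, and Remark 4 of that paper observes that the Euclidean norm can still be decreased there. In Section 5.1 we exhibit an instance on which *every* weighted $\ell_q$ norm has an infeasible local minimizer, while another convex function of the residuals has no infeasible stationary point at all. It is thus natural to ask for one algorithm that succeeds whenever any merit function $\varphi(c(x))$ would.

The difficulty is that the values of a suitable $\varphi$ are never observed. Searching all of $\Omega$ takes a number of evaluations exponential in $n$. Trying all norms in turn is also prohibitive, since a $\delta$-net of norms on $\mathcal R^m$ has a number of elements exponential in $\delta^{-(m-1)/2}$ [8].

We show that such an algorithm exists, and we determine the exponent of its cost. Suppose that $\Omega$ is compact and regular and that $\|c\|\le R$ on $\Omega$ (Assumptions 1–3 below). Suppose also that some 1-Lipschitz $\varphi$ gives $\varphi\circ c$ a slope of at least $\kappa$ at points that are not nearly feasible. With $m\ge2$, $\kappa$, the accuracy and the regularity constant fixed, the numbers of evaluations are as follows, where $\eta>0$ is arbitrary.

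| Information on $\varphi$ | Sufficient | Necessary, for suitable fixed constants |
|---|---|---|
| $\varphi$ is known | $O(R)$, as in [5] | |
| $\varphi$ is some norm | $O(R^{m-1})$ if $m\ge3$; $O(R^{1+\eta})$ if $m=2$ | order $R^{m-1}$ |
| none | $O(R^m)$ | order $R^{m-\eta}$, with $\kappa$ depending on $\eta$ |

None of the upper bounds involves $n$ or $m_{\rm i}$. With two equality constraints, as in [2], not knowing the norm costs almost no additional evaluations. In general, no bound polynomial in $R$ with an exponent independent of $m$ is possible.

The first algorithm has a further property. When it does not reach feasibility, it returns a finite list that contains, for *every* 1-Lipschitz merit function simultaneously, an infeasible approximate local minimizer.

Several ingredients have a history. Storing past residuals is the idea behind filters [9]. Keeping one representative per cell of a low-dimensional space is used for approximate Pareto sets [10], in motion planning [11], and in the MAP-Elites heuristic [12], which our first algorithm resembles. The closest bound we know is the $O(\epsilon^{-2m})$ estimate for list-based multiobjective search in [13]. Pruning by dominance, as done there, is valid for monotone merit functions but not for general ones. Our second algorithm discards refuted hypotheses, as in mistake-bound learning [14] and real-time search [15]; the sharp exponent comes from doing so locally and at many scales. The lower bounds hide a path, in the tradition of [16].

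Section 2 sets out the assumptions. The algorithms are stated in Section 3 and analyzed in Section 4, where we also show how they remove Assumption 3(ii) from the method of [1]. Section 5 contains the example and the lower bounds, and Section 6 some closing comments. A combinatorial construction is deferred to the appendix. Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B(u,\rho)$ is a closed ball, and $A$ and $B$ are the Jacobians of $c$ and $d$. For a function $h$, $\operatorname{osc}_S h:=\sup_S h-\inf_S h$.

## 2 Local Models and Merit Functions

### 2.1 Local models

Fix an integer $p\ge1$ and a constant $\Lambda\ge1$. The case $p=1$ suffices for all the results announced above. An *evaluation* computes $c$, $d$ and their derivatives up to order $p$ at one point. We write $\hat c(x;v)$ and $\hat d_j(x;v)$ for the Taylor polynomials of degree $p$ at $x$.

**Assumption 1** *$\Omega$ is compact, a point $x_0\in\Omega$ is given, and $\|c(x)\|\le R$ for all $x\in\Omega$.*

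**Assumption 2** *$c$ and $d$ are $p$ times continuously differentiable. For $x\in\Omega$, $\|v\|\le1$ and all $j$,*

$$\|c(x+v)-c(x)\|\le\Lambda\|v\|,$$

$$\|c(x+v)-\hat c(x;v)\|\le\Lambda\|v\|^{p+1},\qquad |d_j(x+v)-\hat d_j(x;v)|\le\Lambda\|v\|^{p+1}.$$

**Assumption 3** *For every $x\in\Omega$ there is a unit vector $w$ such that $d_j(x+tw)\ge t/\Lambda$ for all $j$ and all $t\in[0,1/\Lambda]$.*

By compactness, Assumption 3 holds for some $\Lambda$ if the inequality constraints alone satisfy the Mangasarian–Fromovitz condition on $\Omega$. Nothing is assumed about the rank of $A$.

The algorithms use a tolerance $\epsilon\ge0$ and parameters $r,\delta>0$ satisfying

$$4\Lambda^3(2r)^{p+1}\le\delta\le r\le\frac1{2\Lambda}. \tag{1}$$

With $\mu:=\Lambda(2r)^{p+1}$, the allowed steps at $x$ are

$$V(x):=\{v:\ \|v\|\le2r,\ \ \hat d_j(x;v)\ge2\mu\ \ \forall j\}.$$

For $p=1$ this is the intersection of a ball and a polyhedron.

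**Lemma 1** *Suppose Assumptions 1–3 and (1) hold, and let $x\in\Omega$.*

*(i) If $v\in V(x)$, then $d(x+v)>0$ and $\|c(x+v)-\hat c(x;v)\|\le\delta$.*

*(ii) For every $x'\in\Omega\cap\mathbb B(x,r)$ there is $v\in V(x)$ with $\|\hat c(x;v)-c(x')\|\le\delta$.*

*Proof:* For $\|v\|\le2r$, the Taylor errors are at most $\mu\le\delta/(4\Lambda^2)$. This gives (i).

For (ii), let $w$ be given by Assumption 3 at $x'$. Set $t:=3\Lambda\mu$, so that $t\le r\le1/\Lambda$, and set $v:=x'+tw-x$. Then $\|v\|\le2r$ and $d_j(x+v)\ge3\mu$, so $v\in V(x)$. Finally, $\|\hat c(x;v)-c(x')\|\le\mu+\Lambda t\le4\Lambda^2\mu\le\delta$. △

### 2.2 Merit functions

A *merit function* is any 1-Lipschitz $\varphi:\mathcal R^m\to\mathcal R$. The normalization only fixes a scale. Neither convexity nor monotonicity is required.

A point $x\in\Omega$ is *infeasible* if $c(x)\ne0$. It is *stationary for $\varphi$* if

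$$A(x)^{\rm T}y=B(x)^{\rm T}z\quad\text{for some } y\in\partial\varphi(c(x)) \text{ and } z\ge0\text{ with }z_jd_j(x)=0\ \forall j,$$

where $\partial$ is Clarke's generalized gradient. The *slope* of $\varphi$ at $x$ is

$$\limsup_{x'\to x,\ x'\in\Omega}\frac{\max\{\varphi(c(x))-\varphi(c(x')),0\}}{\|x-x'\|}.$$

Assumption 3(ii) of [1] is the absence of infeasible stationary points in one special case: the inequalities $c_j\ge0$ are included among the $d_j$, and $\varphi(u)$ is a positive multiple of $\sum_j u_j$.

The analysis uses only the following finite-step property. We call $\varphi$ a *guide* (for $r,\delta,\epsilon$) if for every $x\in\Omega$ there is $x'\in\Omega\cap\mathbb B(x,r)$ such that

$$\|c(x')\|\le\epsilon\qquad\text{or}\qquad\varphi(c(x'))\le\varphi(c(x))-8\delta. \tag{2}$$

**Lemma 2** *Suppose Assumptions 1–3 hold, and let $\varphi$ be a merit function.*

*(i) If $\varphi$ has no infeasible stationary point, then for every $\epsilon>0$ there is $\kappa\in(0,1]$ such that its slope is at least $\kappa$ wherever $\|c(x)\|>\epsilon$.*

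*(ii) If its slope is at least $\kappa$ wherever $\|c(x)\|>\epsilon$, and $8\delta\le\kappa r$, then $\varphi$ is a guide.*

*Proof:* (i) Otherwise there are points $x_k\in\Omega$ with $\|c(x_k)\|>\epsilon$ at which the slope is less than $1/k$. Each $x_k$ locally minimizes $\varphi(c(\cdot))+\|\cdot-x_k\|/k$ on $\Omega$. Assumption 3 implies the Mangasarian–Fromovitz condition. The multiplier rule and chain rule [17, Theorems 6.1.1 and 2.3.10] therefore give $y_k\in\partial\varphi(c(x_k))$ and complementary $z_k\ge0$ with

$$\|A(x_k)^{\rm T}y_k-B(x_k)^{\rm T}z_k\|\le1/k.$$

We have $\|y_k\|\le1$. Taking the inner product with the vector $w$ of Assumption 3 gives $\|z_k\|_1\le\Lambda(\Lambda+1)$. Since $\partial\varphi$ has closed graph, a subsequence converges to an infeasible stationary point, a contradiction.

(ii) This is Ekeland's argument [18]. Suppose (2) fails at $x$, and let $\Delta$ be the largest decrease of $\varphi\circ c$ from $x$ within $\Omega\cap\mathbb B(x,r)$. Then $\Delta<\kappa r$. Pick $\kappa'\in(\Delta/r,\kappa)$, and let $x'$ minimize $\varphi(c(\cdot))+\kappa'\|\cdot-x\|$ on that set. Then $\kappa'\|x'-x\|\le\Delta$, so $\|x'-x\|<r$. Hence the slope at $x'$ is at most $\kappa'$, although $\|c(x')\|>\epsilon$. This is a contradiction. △

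For $p=1$ and $\epsilon>0$, both (1) and $8\delta\le\kappa r$ are met by

$$r=\min\Big\{\frac{\kappa}{128\Lambda^3},\frac{2\epsilon}{\kappa}\Big\},\qquad \delta=\frac{\kappa r}{8}=\min\Big\{\frac{\kappa^2}{1024\Lambda^3},\frac\epsilon4\Big\}. \tag{3}$$

For $p=2$, $\delta$ may be of order $r^3$. A guide may then have saddle points, since negative curvature yields a decrease of order $r^2$.

## 3 The Algorithms

The first algorithm rests on a simple observation. Two points with nearly equal residuals have nearly equal merit, whatever the merit function is and however far apart the points are. Only one of them needs to be kept.

**Algorithm L.**

*Parameters.* $\epsilon\ge0$; $r$ and $\delta$ satisfying (1).

*Data.* $x_0$; a maximal $\delta$-separated subset $Q$ of $\mathbb B(0,R)\subset\mathcal R^m$.

*Step 0: Initialization.* Set $\mathcal L=\{x_0\}$. All elements of $Q$ are unclaimed. If $\|c(x_0)\|\le\epsilon+4\delta$, stop and return $x_0$.

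*Step 1: Selection.* Select a point $x\in\mathcal L$ not selected before. If there is none, stop and return $\mathcal L$.

*Step 2: Expansion.* For each unclaimed $q\in Q$, let $v$ minimize $\|\hat c(x;v)-q\|$ over $V(x)$. If the minimum is at most $2\delta$:

i. declare $q$ claimed, evaluate at $x+v$, and add $x+v$ to $\mathcal L$;

ii. if $\|c(x+v)\|\le\epsilon+4\delta$, stop and return $x+v$.

*Step 3.* Go back to Step 1.

Now let $\mathcal H$ be the set of positively homogeneous merit functions. It contains every norm, suitably scaled. For $\varphi\in\mathcal H$, whatever is learned about $\varphi$ near $u$ also applies near $2u$, so there is one dimension fewer to learn.

The obvious way to use this is to follow a hypothesis $\psi\in\mathcal H$ until it is refuted. But each refutation may then waste a descent of length comparable to $R$. The second algorithm avoids this by organizing hypotheses by scale, so that a refutation at a fine scale wastes only a short descent.

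By the Arzelà–Ascoli theorem there is a finite set $\Phi\subset\mathcal H$ that approximates every member of $\mathcal H$ within $\delta/2$, uniformly on $\mathbb B(0,R)$. Given $\eta\in(0,1/2]$, define

$$s_0=1,\qquad s_j=2^{\lfloor(1+\eta)^j\rfloor},\qquad b_j=s_j/s_{j-1}\quad(j\ge1),$$

$$\rho_j=2\Lambda r s_j\quad(j\ge0),\qquad\alpha_0=\delta,\qquad\alpha_j=\delta s_j/j^2\quad(j\ge1).$$

The $b_j$ are positive integers, and $s_{j+1}\le4s_j^{1+\eta}$.

The algorithm stores *records* $(u,\psi)$, each at some level $j$. A function $\psi'$ is *$j$-consistent* if

$$\operatorname{osc}_{\mathbb B(u,\rho_j)}(\psi'-\psi)>\alpha_j\quad\text{for every record }(u,\psi)\text{ of level }j.$$

The procedures $D_j$ below either return a point or fail. A *run of level $j$ from $x$ with $\psi$* consists of $b_{j+1}$ successive calls of $D_j(\cdot,\psi)$. The first call is made at $x$, and each later one at the point just returned. The run is abandoned at the first failure.

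**Algorithm M.**

*Parameters.* $\epsilon\ge0$; $r$ and $\delta$ satisfying (1); $\eta\in(0,1/2]$.

*Data.* $x_0$; $\Phi$; the least $J\ge0$ with $\delta s_{J+1}>R$. Initially there are no records.

*Procedure $D_0(x,\psi)$.*

i. If some $v\in V(x)$ has $\|\hat c(x;v)\|\le\epsilon+\delta$, evaluate at $x+v$ and stop the algorithm with output $x+v$.

ii. Let $v$ minimize $\psi(\hat c(x;v))$ over $V(x)$, and evaluate at $x+v$. If $\psi(c(x+v))\le\psi(c(x))-4\delta$, return $x+v$. Otherwise store $(c(x),\psi)$ at level 0 and fail.

*Procedure $D_j(x,\psi)$, for $j\ge1$.*

i. Select a $(j-1)$-consistent $\psi'\in\Phi$ with $\operatorname{osc}_{\mathbb B(c(x),\rho_j)}(\psi'-\psi)\le\alpha_j$. If there is none, store $(c(x),\psi)$ at level $j$ and fail.

ii. Perform a run of level $j-1$ from $x$ with $\psi'$. If it is completed, return its last point. Otherwise go back to i.

*Main loop.* Select a $J$-consistent $\psi\in\Phi$ and perform a run of level $J$ from $x_0$ with $\psi$. Repeat.

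**Remark 1** If a guide $\varphi$ is known, repeated calls of $D_0(\cdot,\varphi)$ never fail, and they terminate after $O(1+R/\delta)$ evaluations. This is the classical count.

## 4 Convergence Analysis

By Lemma 1(i), every point that either algorithm evaluates after $x_0$ strictly satisfies the inequality constraints.

### 4.1 Arbitrary merit functions

**Theorem 3** *Suppose Assumptions 1–3 and (1) hold. Algorithm L stops after at most $1+(1+2R/\delta)^m$ evaluations, and one of the following occurs.*

*(i) It returns $x\in\Omega$ with $\|c(x)\|\le\epsilon+4\delta$.*

*(ii) It returns a list $\mathcal L$ with the following property. For every merit function $\varphi$, any minimizer $x$ of $\varphi\circ c$ over $\mathcal L$ satisfies*

$$\|c(x')\|>\epsilon\quad\text{and}\quad\varphi(c(x'))\ge\varphi(c(x))-4\delta\qquad\forall x'\in\Omega\cap\mathbb B(x,r).$$

*In particular, (i) occurs whenever a guide exists.*

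*Proof:* Each evaluation after the first claims a new element of $Q$. Comparing volumes gives $|Q|\le(1+2R/\delta)^m$.

Suppose the algorithm stops in Step 1. Let $x\in\mathcal L$ and $x'\in\Omega\cap\mathbb B(x,r)$. By maximality of $Q$, some $q\in Q$ lies within $\delta$ of $c(x')$. By Lemma 1(ii), $\|\hat c(x;v)-q\|\le2\delta$ for some $v\in V(x)$. So $q$ was claimed during the expansion of $x$, or earlier.

By Lemma 1(i), the point $\tilde x\in\mathcal L$ added when $q$ was claimed satisfies $\|c(\tilde x)-q\|\le3\delta$. Hence $\|c(\tilde x)-c(x')\|\le4\delta$. Since $\tilde x$ did not stop the algorithm, $\|c(x')\|>\epsilon$. If $x$ minimizes $\varphi\circ c$ over $\mathcal L$, then also

$$\varphi(c(x'))\ge\varphi(c(\tilde x))-4\delta\ge\varphi(c(x))-4\delta.$$

These two conclusions are incompatible with (2). △

For $p=1$, the work consists of at most $|Q|(|Q|+1)$ convex programs. Each is a least squares problem over the intersection of a ball and a polyhedron.

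### 4.2 Norms

Suppose that $\mathcal H$ contains a guide, and let $\bar\varphi\in\Phi$ approximate it within $\delta/2$. Then $\bar\varphi$ satisfies (2) with $7\delta$ in place of $8\delta$. Set

$$\theta_0=4\delta,\qquad\theta_j=b_j\theta_{j-1}-\alpha_j\quad(j\ge1).$$

Then $\theta_j=\delta s_j\big(4-\sum_{i\le j}i^{-2}\big)\ge2\delta s_j$.

**Lemma 4** *Suppose Assumptions 1–3 and (1) hold and $\mathcal H$ contains a guide. Then, for every $j$:*

*(i) if $D_j(x,\psi)$ returns $x^+$, then $\|c(x^+)-c(x)\|\le\rho_j$ and $\psi(c(x^+))\le\psi(c(x))-\theta_j$;*

*(ii) $\bar\varphi$ is $j$-consistent at all times;*

*(iii) whenever $(u,\psi)$ is stored at level $j$, $\psi$ was $j$-consistent just before.*

*Proof:* (i) For $j=0$, this follows from Assumption 2 and the acceptance test. For $j\ge1$, by induction, the completed run moves the residual by at most $b_j\rho_{j-1}=\rho_j$ and decreases $\psi'$ by at least $b_j\theta_{j-1}$. The oscillation test then shows that $\psi$ decreases by at least $\theta_j$.

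(ii) Suppose $D_0(x,\psi)$ fails. Its first step did not stop the algorithm, so by Lemma 1(ii) no point of $\Omega\cap\mathbb B(x,r)$ has $\|c\|\le\epsilon$. Some $x'$ in that set therefore satisfies

$$\bar\varphi(c(x'))-\bar\varphi(c(x))\le-7\delta.$$

Both parts of Lemma 1, together with the choice of $v$, give $\psi(c(x+v))\le\psi(c(x'))+2\delta$. Since the acceptance test failed,

$$\psi(c(x'))-\psi(c(x))>-6\delta.$$

As $c(x')\in\mathbb B(c(x),\rho_0)$, the oscillation of $\bar\varphi-\psi$ on that ball exceeds $\delta=\alpha_0$.

Now suppose $D_j(x,\psi)$ fails with $j\ge1$. By induction $\bar\varphi$ is $(j-1)$-consistent, and it was not eligible for selection. Hence $\operatorname{osc}_{\mathbb B(c(x),\rho_j)}(\bar\varphi-\psi)>\alpha_j$.

(iii) A run of level $j$ starts with a $j$-consistent function. A record of level $j$ is stored only by a failure that ends such a run. △

The next lemma is where homogeneity saves a dimension. We use the following entropy bound of Kolmogorov and Tikhomirov [19]. For $0<\alpha\le\rho$, the 1-Lipschitz functions on a ball of radius $2\rho$ in $\mathcal R^m$ that vanish at its center can be split into at most $\exp(C(\rho/\alpha)^m)$ classes of uniform diameter at most $\alpha/4$, where $C$ depends only on $m$.

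**Lemma 5** *Let $m\ge2$ and $0<\alpha\le\rho$. Let $(u_i,\psi_i)\in\mathbb B(0,R)\times\mathcal H$, $i=1,\dots,k$, satisfy $\operatorname{osc}_{\mathbb B(u_i,\rho)}(\psi_l-\psi_i)>\alpha$ whenever $i<l$. Then*

$$k\le C\,(1+R/\rho)^{m-1}\exp\big(C(\rho/\alpha)^m\big),$$

*where $C$ depends only on $m$.*

*Proof:* Form a family of balls of radius $2\rho$. One is centered at the origin. For each integer $\nu\ge0$ with $2^\nu\rho<R$, others are centered at the points of a $\rho$-net of the sphere of radius $2^\nu\rho$. Such a net needs at most $C2^{\nu(m-1)}$ points, so the family has at most $C(1+R/\rho)^{m-1}$ members.

For each $u\in\mathbb B(0,R)$, there are $\lambda\in[1/2,1]$ and a member $S(u)$ of the family that contains $\lambda\mathbb B(u,\rho)$. Indeed, take $\lambda=1$ if $\|u\|\le\rho$, and otherwise scale $u$ down to the nearest smaller sphere. For positively homogeneous $h$ it follows that

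$$\operatorname{osc}_{\mathbb B(u,\rho)}h\le2\operatorname{osc}_{S(u)}h.$$

Label $(u_i,\psi_i)$ by $S(u_i)$ and by the class of $\psi_i$ on that ball, after subtracting its value at the center. If $i<l$ had the same label, then $\operatorname{osc}_{S(u_i)}(\psi_l-\psi_i)\le\alpha/2$, contrary to the hypothesis. So $k$ is at most the number of labels. △

**Theorem 6** *Suppose Assumptions 1–3 and (1) hold, $m\ge2$, $N:=R/\delta\ge1$, and some positively homogeneous merit function is a guide. Then Algorithm M stops at a point $x\in\Omega$ with $\|c(x)\|\le\epsilon+2\delta$. The number of evaluations is at most*

$$C'N^{m-1}\quad\text{if }m\ge3,\qquad C'N^{1+2\eta}\quad\text{if }m=2,$$

*where $C'$ depends only on $m$, $\eta$ and $\Lambda r/\delta$.*

*Proof:* By Lemma 4(ii), the main loop can always select a function. By Lemma 4(i), a completed run of level $J$ would decrease $\psi$ by at least $b_{J+1}\theta_J\ge2\delta s_{J+1}>2R$, which is impossible on $\mathbb B(0,R)$. An abandoned run of level $j$ makes its function $j$-inconsistent, and $\Phi$ is finite. So all loops terminate, and the algorithm stops in step i of $D_0$. Lemma 1(i) gives the stated accuracy.

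Let $n_j$ be the number of calls of $D_j$, with $n_{J+1}:=1$, and let $k_j$ be the number of records of level $j$. A run of level $j$ either produces a record of level $j$ or is the last run in its calling procedure. Hence $n_j\le b_{j+1}(k_j+n_{j+1})$. Multiplying by $s_j$ and summing gives

$$n_0\le s_{J+1}+\sum_{j=0}^Js_{j+1}k_j. \tag{4}$$

By the choice of $J$, $s_j\le N$ for $j\le J$. Also $R/\rho_j\le N/s_j$ and $\rho_j/\alpha_j\le2(1+j)^2\Lambda r/\delta$. Lemmas 4(iii) and 5 therefore give

$$k_j\le C\,(2N/s_j)^{m-1}\exp\big(C_1(1+j)^{2m}\big),$$

where $C_1$ depends only on $m$ and $\Lambda r/\delta$. Since $\log s_j$ grows geometrically, the exponential factor is at most $C_2\,2^{-j}s_j^{\eta}$, with $C_2$ depending only on $C_1$, $m$ and $\eta$. Using $s_{j+1}\le4s_j^{1+\eta}$ in (4), we obtain

$$n_0\le4N^{1+\eta}+C_3N^{m-1}\sum_{j=0}^J2^{-j}s_j^{\,2+2\eta-m}.$$

The sum is at most 2 if $m\ge3$, and at most $2N^{2\eta}$ if $m=2$. Each call of $D_0$ makes one evaluation. △

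Combining Theorems 3 and 6 with Lemma 2 gives the upper bounds of the introduction.

**Corollary 7** *Suppose Assumptions 1–3 hold with $p=1$, and some merit function $\varphi$ has no infeasible stationary point. Let $\epsilon>0$, let $\kappa$ be as in Lemma 2(i), and choose $r,\delta$ by (3). Then Algorithm L finds $x\in\Omega$ with $\|c(x)\|\le2\epsilon$ within*

$$1+\Big(1+\max\Big\{\frac{2048\Lambda^3R}{\kappa^2},\frac{8R}{\epsilon}\Big\}\Big)^m$$

*evaluations. If moreover $\varphi$ is positively homogeneous, $m\ge2$ and $R\ge\delta$, then Algorithm M finds such a point within the bound of Theorem 6, with $C'$ depending only on $m$, $\eta$ and $\Lambda/\kappa$. Both conclusions also hold if $\varphi$ is only assumed to have slope at least $\kappa\in(0,1]$ wherever $\|c(x)\|>\epsilon$.*

**Remark 2** Algorithm L does not need to know $\kappa$. Start with $\delta=\min\{R,\epsilon/4,1/(16\Lambda^3)\}$, set $r=(\delta/(16\Lambda^3))^{1/2}$, and halve $\delta$ whenever a list is returned. Success occurs at the latest when $\delta\le\kappa^2/(1024\Lambda^3)$, and the bounds for the successive attempts grow geometrically.

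**Remark 3** When $m$ is large, one may fix a 1-Lipschitz map $\Theta:\mathcal R^m\to\mathcal R^k$ with $\Theta(0)=0$, such as the norms of $k$ groups of residuals. Lemma 1 remains true for $\Theta\circ c$ and $\Theta\circ\hat c$. Theorems 3 and 6 then hold with $\Theta\circ c$ and $k$ in place of $c$ and $m$, although the subproblems need not be convex.

### 4.3 From near feasibility to a KKT point

Under its Assumptions 1–6, a bounded sequence generated by the algorithm of [1] converges to a KKT point [1, Theorem 6]. The convergence is Q-quadratic if its Assumption 7 also holds, exact Hessians are eventually used, and the multipliers do not exceed the algorithm's safeguard [1, Theorem 8].

Assumption 3 of [1] concerns the relaxed set, on which the equalities $c_j=0$ are replaced by $c_j\ge0$. It requires that on this set:

(i) the gradients of the active constraints are linearly independent;

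(ii) at infeasible points, $\sum_j\nabla c_j$ is not a nonnegative combination of those gradients.

We now show that this global assumption can be secured by running one of our algorithms first.

**Proposition 8** *Suppose Assumptions 1 and 2 hold. Suppose also that at every feasible point of (P), the gradients of all the $c_j$ and of the active $d_j$ are linearly independent. Then the following holds for all sufficiently small $\tau>0$. Given $\bar x\in\Omega$ with $\|c(\bar x)\|_1<\tau$, change signs so that $c(\bar x)\ge0$, and add to (P) the constraint $\tau-\sum_jc_j(x)\ge0$. The new problem has the same feasible set and KKT points as (P), its relaxed set is compact and contains $\bar x$, and it satisfies Assumption 3 of [1].*

*Proof:* By compactness, for small $\tau$ the assumed linear independence holds at every $x\in\Omega$ with $\|c(x)\|_1\le\tau$, hence on the whole relaxed set. The added constraint is inactive at feasible points, so the feasible set and the KKT points are unchanged.

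Where the added constraint is active, some $c_l$ is positive. Its gradient then involves $\nabla c_l$, which is independent of the other active gradients. This proves (i).

At an infeasible point, again some $c_l$ is positive. In a representation forbidden by (ii), comparing the coefficients of $\nabla c_l$ would give $1=-z_0$, where $z_0\ge0$ is the coefficient of the added constraint. This is impossible. △

Thus Assumption 3 of [1] can be replaced by the hypotheses of Corollary 7 together with linear independence at feasible points only. A strictly interior starting point is obtained from $\bar x$ as in [1, Remark 3]. The other assumptions of [1] are retained. The accuracy required of the first phase depends on $\tau$ and not on the final accuracy.

## 5 Examples and Lower Bounds

### 5.1 An instance of the Wächter–Biegler example

Take

$$c_1(x)=x_1^2-x_2-4,\qquad c_2(x)=-x_1+x_3-1,$$

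on the box $|x_1|\le3$, $0\le x_2\le20$, $0\le x_3\le20$. All feasible points have $x_1\ge2$.

Consider any norm that depends only on the absolute values of the components. Where $x_1=0$ we have $|c_1|\ge4$, whereas $c(-1,0,0)=(-3,0)$. So a minimizer of the norm of $c$ over the half box $x_1\le0$ has $x_1<0$. It is an infeasible local minimizer on the whole box. No weighting of the constraints removes this difficulty.

Now let $y^1=(-1,3)$, $y^2=(0,7)$, $y^3=(1,-4)$, and $\varphi(u)=\frac17\max_k\langle y^k,u\rangle$. Since $7y^1+y^2+7y^3=0$, $\varphi$ is positive away from the origin. We claim that it has no infeasible stationary point.

At such a point, some convex combination $y$ of the active $y^k$ would satisfy $\langle y,c\rangle>0$. Moreover, each component of $A^{\rm T}y=(2x_1y_1-y_2,\,-y_1,\,y_2)$ could be positive only at a lower bound and negative only at an upper bound. We rule out all cases.

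- If $y_1>0$, then $x_2=20$ and $y^3$ is active. This gives $7c_2\le2c_1\le-30$, whereas $c_2\ge-4$ on the box.
- If $y_2<0$, then $x_3=20$ and $y^3$ is active. This gives $c_1\ge11c_2\ge176$, whereas $c_1\le5$.
- If $y_1=0$ and $y_2\ge0$, then $y_2>0$, $x_1=3$ and $x_3=0$. So $\langle y,c\rangle<0$.
- If $y_1<0$ and $y_2\ge0$, then $x_2=0$ and $y^1$ is active, so $c_1<3c_2$ and $4c_2\le-c_1$. Hence $c_1<0$, $|x_1|<2$, and $y_2=2t|y_1|$ with $t:=-x_1\ge0$. Since $c_2\ge t-1$, we get $4(t-1)\le4-t^2$, so $t<3/2$. Then $7c_2-2c_1\ge1+7t-2t^2>0$, so $y^3$ is inactive. This forces $y_2\ge3|y_1|>2t|y_1|$, a contradiction.

By Corollary 7, both algorithms reach any prescribed accuracy on this instance from every starting point in the box, without being told $\varphi$.

### 5.2 The exponents cannot be lowered

In this subsection an algorithm may be randomized and may query any point of $\mathcal R^n$. A query reveals the germs of $c$ and $d$ at that point, and in particular all derivatives that exist. The algorithm *succeeds* if it outputs $x\in\Omega$ with $\|c(x)\|\le1/2$.

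**Theorem 9** *For every $m\ge2$ there are constants $\Lambda$ and $C$ such that the following holds for all $R\ge C$. Consider problems with $n=2m$, $m$ linear equality constraints and two inequality constraints, which satisfy Assumptions 1–3 with $p=1$. Let an algorithm make at most $k$ queries.*

*(i) Suppose it succeeds with probability at least $1/2$ whenever some 1-Lipschitz norm has slope at least $1/C$ at all infeasible points. Then $k+1\ge R^{m-1}/C$.*

*(ii) Let $\gamma\in(0,1]$. Suppose it succeeds with probability at least $1/2$ whenever some merit function has slope at least $\gamma/C$ at all infeasible points. Then $k+1\ge R^{m/(1+4\gamma)}/C$.*

Taking $\gamma=1/\log R$ in (ii) gives a lower bound of order $R^m$. On that class, Corollary 7 gives $O(R^m\log^{2m}R)$.

Both parts use the same device. The residuals range over a known set with one hidden passage to the origin. Below, $C$ denotes constants that depend only on $m$.

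Fix a smooth $\beta:\mathcal R\to[0,1]$ that equals 1 on $(-\infty,1/4]$, equals 0 on $[3/4,\infty)$, and has $\beta'<0$ in between. For a finite family $\mathcal P$ of compact convex subsets of $\mathcal R^m$, set

$$F(u)=1-\prod_{P\in\mathcal P}\big(1-\beta(\operatorname{dist}(u,P))\big),\qquad G=\{u:F(u)\ge1/2\}.$$

Call $P$ *near* $u$ if $\operatorname{dist}(u,P)\le3/4$. Call $\mathcal P$ *tame* if, for every $u$, at most $2m$ members are near $u$ and these, if there are any, have a common point in $\mathbb B(u,3)$. A tame family has three properties.

(F1) $\nabla F$ is bounded by $C$ and $C$-Lipschitz. Indeed, the distance to a convex set has a Lipschitz gradient where it is at least $1/4$.

(F2) If $\operatorname{dist}(z,P)\le\operatorname{dist}(u,P)$ for every $P$ near $u$, then $F\ge F(u)$ on the segment $[u,z]$. This follows from convexity of the distance functions.

(F3) $\|\nabla F(u)\|\ge1/C$ whenever $1/2\le F(u)\le2/3$.

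To see (F3), note that at such $u$ all the values of $\beta$ are at most $2/3$, and one of them, for $P'$ say, is at least $1/(4m)$. Let $z\in\mathbb B(u,3)$ be common to the members near $u$. In the direction $z-u$, none of their distances increases, and the distance to $P'$ decreases at rate at least $\operatorname{dist}(u,P')\ge1/4$. Also, any product of the factors $1-\beta$ is at least $1/3$. Hence $\langle\nabla F(u),z-u\rangle\ge1/C$.

**Lemma 10** *Let $\mathcal P_0$ be a nonempty family, and let $\mathcal Q_i$, $i\in I$, be finitely many further families such that each $\mathcal P_0\cup\mathcal Q_i$ is tame, with associated $F_i$ and $G_i$. Let $U_0$ and $U_i$ be the sets of points near some member of $\mathcal P_0$ and of $\mathcal Q_i$, respectively. Suppose that:*

*(a) $U_0\cap U_i\subset\mathbb B(a_i,3)$, where the points $a_i$ are at mutual distances at least 1;*

*(b) $U_0\cap\mathbb B(0,1/2)=\emptyset$ and $U_0\cup U_i\subset\mathbb B(0,R)$;*

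*(c) there are merit functions $\varphi_i$ such that from every $u\in G_i\setminus\{0\}$ there starts a unit-speed path $u(t)$ in $G_i$ with $\varphi_i(u(t))\le\varphi_i(u)-\kappa t$ for small $t$.*

*Then there are problems indexed by $I$, of the form in Theorem 9 and with a common initial point, on which $\varphi_i$ has slope at least $\kappa/C$ at all infeasible points. For uniformly random $i$, an algorithm making $k$ queries succeeds with probability at most $15^m(k+1)/|I|$.*

*Proof: The problems.* Take a smooth $\zeta$ with values in $[0,1]$ that equals 0 on $[0,4]$ and 1 on $[5,\infty)$. Define

$$S_i(u)=0\ \text{ near }U_0,\qquad S_i(u)=\zeta(\|u-a_i\|)(u-a_i)\ \text{ near }U_i.$$

By (a), this defines a smooth map on a neighborhood of $U_0\cup U_i$. Its first two derivatives are bounded by $C$, and $\|u-S_i(u)-a_i\|\le5$ on $U_i$.

Let $\chi_1,\chi_2$ be smooth functions with values in $[0,1]$. Let $\chi_1$ equal 1 on $(-\infty,3/2]$ and 0 on $[2,\infty)$, and let $\chi_2$ equal 0 on $(-\infty,1/8]$ and 1 on $[1/4,\infty)$. With $x=(u,\xi)\in\mathcal R^m\times\mathcal R^m$ and $e:=\xi-S_i(u)$, set

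$$c(x)=u,\qquad d_1(x)=F_i(u)\chi_1(\|e\|^2)-\tfrac12,$$

$$d_2(x)=\chi_2(F_i(u))\,\chi_1(\|e\|^2)\,(2-\|e\|^2)-1.$$

For $u\notin U_0\cup U_i$, where $F_i$ vanishes, set $d_1=-1/2$ and $d_2=-1$. Then

$$\Omega=\{(u,\xi):u\in G_i,\ \|e\|\le1\}.$$

Let $x_0=(u_0,0)$, with $u_0$ a fixed point of a member of $\mathcal P_0$. Assumptions 1 and 2 follow from (b) and (F1).

Within a fixed distance of $\Omega$, we have $d_1=F_i-1/2$ and $d_2=1-\|e\|^2$. Along the bounded direction $(\nabla F_i,\ S_i'\nabla F_i-e)$, the derivatives of $d_1$ and $d_2$ are $\|\nabla F_i\|^2$ and $2\|e\|^2$. By (F3), the first is at least $1/C$ unless $d_1>1/6$. The second is at least $1/2$ unless $d_2>3/4$. Assumption 3 follows, with $\Lambda$ depending only on $m$.

A path from (c) lifts, with $e$ held fixed, to a path in $\Omega$ of speed at most $C$. This gives the bound on the slope.

*The queries.* Build a reference problem in the same way from $\mathcal P_0$ alone, with $S=0$. Let

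$$Z_i:=\{(u,\xi):\|u-\xi-a_i\|\le7\}.$$

We claim that problem $i$ and the reference problem have the same germs at every $(u,\xi)\notin Z_i$. If $u\notin U_i$, the defining formulas agree locally. If $u\in U_i$, then $\|e\|>2$, so the $d_j$ of problem $i$ are locally equal to $-1/2$ and $-1$. The same is true of the reference problem, because either $u\notin U_0$, or else $S_i(u)=0$ and $\|\xi\|>2$. This proves the claim.

By (b), a successful output for problem $i$ has $u\in U_i$, and hence lies in $Z_i$. Comparing volumes shows that each point lies in at most $15^m$ of the sets $Z_i$.

Fix the algorithm's random choices and run it on the reference problem. Unless one of its $k$ queries or its output lies in $Z_i$, it behaves identically on problem $i$ and fails there. So it succeeds for at most $15^m(k+1)$ indices. △

*Proof of Theorem 9(i):* Write $u=(u',t)$ with $t\in\mathcal R$, and set $H=R/2$. Let $\mathcal P_0$ consist of the disc

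$$W=\{(u',H):\|u'\|\le H\}.$$

For each integer vector $a'$ with $\|a'\|\le H$, let $a=(a',H)$, and let the corresponding family $\mathcal Q$ consist of the segment $[0,a]$. There are at least $R^{m-1}/C$ such vectors.

A point near both $W$ and $[0,a]$ lies within $\frac32\sqrt2+\frac34<3$ of $a$. Tameness, (a) and (b) follow.

Consider the norm

$$\varphi(u)=|t|+\|u'-ta'/H\|,$$

which satisfies $\|u\|/2\le\varphi(u)\le3\|u\|$. Given $u\in G\setminus\{0\}$, choose $z\ne u$ by the first rule that applies:

- if $u\in[0,a]$ or $t\le0$, take $z=0$;
- if $t\ge H$, take $z=a$;
- otherwise, take $z=ta/H$.

In each case $[u,z]\subset G$. This is clear if $u\in[0,a]$, and otherwise it follows from (F2). For the third rule, note that $\operatorname{dist}(z,W)=H-t\le\operatorname{dist}(u,W)$.

In each case also $\varphi(u)-\varphi(z)=\varphi(u-z)\ge\|u-z\|/2$. By convexity, (c) holds for $\varphi/3$ with $\kappa=1/6$. Lemma 10 completes the proof. △

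For part (ii), the hidden passage must be able to start from almost anywhere in a region of full dimension. The next lemma, proved in the appendix, provides this.

**Lemma 11** *Let $m\ge2$, $\gamma\in(0,1]$, and let $\nu\ge1$ be an integer. There are an integer $\ell\le6(2+5\gamma)^\nu$, a union $T_0$ of unit lattice edges, and $2^{m\nu}$ lattice paths $E_i$, all contained in $[0,\ell]^m$, with the following properties.*

*(i) $E_i$ joins a vertex $a_i$ of $T_0$ to the corner $(\ell,\dots,\ell)$ and meets $T_0$ only at $a_i$. The $a_i$ are distinct, and the corner is not in $T_0$.*

*(ii) Any two points of $T_0\cup E_i$ are joined within that set by a path whose length is at most $28m/\gamma$ times their distance.*

*Proof of Theorem 9(ii):* Take the largest $\nu$ with $13\sqrt m\,(2+5\gamma)^\nu\le R$. Since $2+5\gamma\le\min\{7,2^{1+4\gamma}\}$,

$$2^{m\nu}\ge\big(R/(91\sqrt m)\big)^{m/(1+4\gamma)}.$$

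Translate the corner in Lemma 11 to the origin, and dilate by 2. Let $\mathcal P_0$ and $\mathcal Q_i$ consist of the edges, now of length 2, of $T_0$ and of $E_i$.

Disjoint edges are at distance at least 2, and pairwise intersecting edges share a vertex. Tameness, (a) and (b) follow.

We claim that any $u,\tilde u\in G_i$ are joined in $G_i$ by a path of length at most $(C/\gamma)\|u-\tilde u\|$.

By tameness and (F2), each of these points is joined in $G_i$ to $T_0\cup E_i$ by a segment of length at most 3. Also $T_0\cup E_i\subset G_i$. So Lemma 11(ii) proves the claim when $\|u-\tilde u\|$ exceeds any fixed positive constant.

Now let $\|u-\tilde u\|$ be small. If $F_i(u)>2/3$, then $[u,\tilde u]\subset G_i$ by (F1). Otherwise, let $w$ be the unit vector along $\nabla F_i(u)$. By (F1) and (F3), $F_i$ increases along $w$ at rate at least $1/C$ throughout a ball of fixed radius about $u$. For $t$ a large enough constant multiple of $\|u-\tilde u\|$, the polygonal path through $u$, $u+tw$, $\tilde u+tw$, $\tilde u$ therefore lies in $G_i$. The claim is proved.

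It follows that the length of a shortest path in $G_i$ from $u$ to the origin is a $(C/\gamma)$-Lipschitz function of $u\in G_i$. Extend it to $\mathcal R^m$ with the same Lipschitz constant, and divide by $C/\gamma$ to obtain $\varphi_i$. Shortest paths then give (c) with $\kappa=\gamma/C$, and Lemma 10 completes the proof. △

## 6 Concluding Remarks

When the inequality constraints define a compact regular region containing the initial point, equality constraints can be met under the mere existence of a merit function without infeasible stationary points. The number of evaluations is independent of the number of variables. With the other constants fixed and $m\ge2$, its exponent in $R$ is $m-1$ for an unknown norm. For an unknown Lipschitz function it is at most $m$, and no smaller exponent holds for all slopes.

The results have limitations. The dependence on $m$ is exponential, necessarily so by Theorem 9, and the methods are therefore suited to few equality constraints or few groups of them. Algorithm M searches a very large set of hypotheses, and the constant in Theorem 6 grows rapidly with $\Lambda/\kappa$. That theorem determines an exponent and does not provide a practical implementation. For $m=2$, we do not know whether the factor $N^{2\eta}$ can be removed. Finally, the lower bounds use nonconvex inequality constraints, and we have not shown that they persist when $\Omega$ is a box.

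## 7 Appendix

We prove Lemma 11. A lattice path is *monotone* if no coordinate decreases along it. The length of such a path is the $\ell_1$ distance between its ends. Write $\mathbf 1=(1,\dots,1)$.

**Construction.** Set $\ell_0=g_0=1$, and

$$g_j=\lceil\gamma\ell_{j-1}\rceil,\qquad\ell_j=2\ell_{j-1}+5g_j\qquad(j\ge1).$$

Then $g_j\le\ell_{j-1}$ and $\ell_j\le7g_j/\gamma$. Also $\ell_j+5\le(2+5\gamma)(\ell_{j-1}+5)$, so $\ell:=\ell_\nu\le6(2+5\gamma)^\nu$.

A *block of level $j$* is an integer translate of $[0,\ell_j]^m$. Its lowest corner is its *entry* and its highest corner is its *exit*. We describe the block $[0,\ell_j]^m$ for $j\ge1$, writing $g=g_j$, $l=\ell_{j-1}$ and $h=l+3g$. Its $2^m$ *children* are the blocks

$$g\mathbf 1+h\omega+[0,l]^m,\qquad\omega\in\{0,1\}^m.$$

The *inlet* of child $\omega$ is a monotone path from 0 to that child's entry, in three stages:

1. raise $u_m$ to $h\omega_m$;
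2. for $k=1,\dots,m-1$ in turn, raise $u_k$ to $g+h\omega_k$;
3. raise $u_m$ by $g$.

The *outlet* of child $\omega$ is the image of the inlet of child $\mathbf 1-\omega$ under $u\mapsto\ell_j\mathbf 1-u$. It is a monotone path from the exit of child $\omega$ to the exit of the block.

Three facts hold within each block.

(A) The children are cells, and the inlets and outlets are unions of edges, of the product grid with coordinate values

$$0,\quad g,\quad g+l,\quad 2g+l,\quad 3g+l,\quad 4g+l,\quad 4g+2l,\quad 5g+2l.$$

Consecutive values differ by at least $g$. So disjoint closed cells of this grid, of any dimension, are at $\ell_\infty$ distance at least $g$.

(B) An inlet meets the children only at the entry of its own child. Indeed, $u_1=0$ in stage 1, $u_m\in\{0,h\}$ in stage 2, and stage 3 approaches that entry from below. By symmetry, an outlet meets the children only at the exit of its own child.

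(C) Inlets and outlets are disjoint. On inlets $u_1<\ell_j$, and on outlets $u_1>0$. This disposes of stage 1 and of its mirror image. On the remaining parts,

$$u_m\in[0,g]\cup[l+3g,\,l+4g]\ \text{ for inlets},$$

$$u_m\in[l+g,\,l+2g]\cup[2l+4g,\,2l+5g]\ \text{ for outlets}.$$

Start from the block $[0,\ell]^m$ of level $\nu$ and subdivide recursively. Let $T_0$ be the union of all inlets. For each of the $2^{m\nu}$ blocks $i$ of level 0, let $a_i$ be its entry. Let $E_i$ cross that block monotonically from entry to exit, and then follow the outlets of that block and of its successive ancestors up to the corner $\ell\mathbf 1$.

Within any block of level $j$, the points of $T_0$ have last coordinate at least $g_j$ below that of the exit. Together with (B) and (C), this proves (i).

**Distances.** Let $T=T_0\cup E_i$, let $\varrho$ denote path distance in $T$, and set $K=14m/\gamma$. In a block of level $j$, every point $q$ of $T$ is reached from the entry by a monotone path in $T$. Consequently,

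$$\varrho(q,\text{entry})\le m\|q-\text{entry}\|_\infty,\qquad\varrho(q,q')\le2m\ell_j\le Kg_j \tag{5}$$

for all points $q,q'$ of $T$ in that block. If the exit belongs to $T$, then also

$$\varrho(q,\text{exit})\le K\|q-\text{exit}\|_\infty. \tag{6}$$

For $q\in E_i$, this holds because $E_i$ is monotone. For $q\in T_0$, it follows from (5) and $\|q-\text{exit}\|_\infty\ge g_j$.

Now take any $q,q'\in T$, and consider the smallest block containing both. If it has level 0, they lie on one monotone path and (ii) is clear. Otherwise, let $j$ be its level. Each of the two points lies in a *piece*, meaning a child or an edge of the grid in (A) that is contained in $T$. They do not lie in the same child. If they lie on the same edge, there is nothing to prove.

If the two pieces are disjoint, then (A) and (5) give $\varrho(q,q')\le Kg_j\le K\|q-q'\|_\infty$.

Otherwise the pieces meet in a single point $z\in T$. If one of them is a child, then $z$ is its entry or its exit, by (B). Both pieces are axis-parallel boxes, so each coordinate of $z$ lies between the corresponding coordinates of $q$ and $q'$. By (5) and (6),

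$$\varrho(q,q')\le K\|q-z\|_\infty+K\|z-q'\|_\infty\le2K\|q-q'\|.$$

This proves (ii). △
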